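\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{rema}[theo]{Remark}

\newcommand{\eq}[1]{(\ref{#1})}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}

\title{The Detection Boundary for a Common Change Point\\ among Private Change Points in Multi-dimensional Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A change point (CP) shared by several dimensions of a sequence is of interest when it cannot be explained as a coincidence.
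Existing optimality theory tests such a CP against the absence of any change, although in applications every dimension has private CPs of its own.
We determine when a common CP can be distinguished from private ones.
Consider $N$ sequences of length $T$ in Gaussian noise, with $M$ private CPs of arbitrary sizes expected in total, and a jump of size $\delta$ shared by $s\ge2$ sequences.
We find the minimax detection boundary, up to constants, at every sparsity level.
Private CPs turn the logarithmic signal requirement of sparse detection into a polynomial one.
When jumps can be located much more finely than the spacing of the private CPs, we also find the sharp boundary.
For small jumps and more than logarithmically many affected sequences, it is $T\delta^2\sim12(M/s^2)\log(M/s^2)$.
The optimal tests control the false detection probability non-asymptotically for all independent sequences with stationary increments, and they yield selective $p$-values.
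\end{abstract}

\section{Introduction}
\label{sec:intro}

Copy number profiles of cancer patients contain two kinds of change points (CPs).
\emph{Common} CPs are shared by several patients and may point to a gene that drives the disease.
\emph{Private} CPs occur in one patient, at positions unrelated to those of the other patients.
\citet{UT17} set out to detect common CPs with an exactly controlled false detection probability, and they left open how powerful such a test can be.
Their $p$-values refer to a null hypothesis under which no dimension changes, and so does the minimax theory developed since.
A private CP violates this hypothesis just as a common CP does.
Indeed, four of the eleven significant CPs in their lymphoma data involve a single patient.
Counting patients does not settle the matter either, because some private CPs fall close together by chance.

Our goal is to determine when a common CP can be distinguished from such a coincidence.
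Suppose that each of $N$ dimensions of length $T$ has private CPs at rate at most $\lambda$, with arbitrary sizes.
Put $n=\lambda T$ and $M=Nn$.
Suppose that $s\ge2$ dimensions also jump by at least $\delta$ at one unknown time, in noise of unit variance.
Our first main result (Theorem~\ref{thm:rate}) says, for $\delta\le1$, that the detection boundary is
\begin{align}
\label{eq:intro}
T\delta^2\asymp
\log\Bigl(1+\frac{\sqrt N}{s}\Bigr)
+\frac{n}{s}\sqrt{N\log(1+n)}
+\frac{M}{s}\Bigl\{\Bigl(1+\frac{M}{s^2}\Bigr)^{1/(s-1)}-1\Bigr\}.
\end{align}
The first term is the known boundary without private CPs.
Table~\ref{tab:rates} shows that a single private CP per dimension already changes the sparse problem completely.
The reason is that one sequence locates a jump only to within about $\delta^{-2}$ time points.
The likelihood ratio that it contributes in favor of a given position is therefore of order $\delta^2/\lambda$, whereas without private CPs it is exponential in $T\delta^2$.

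\begin{table}[t]
\caption{Order of the smallest detectable $T\delta^2$ (for $T$ large enough that $\delta\le1$).}
\label{tab:rates}
\begin{center}
\begin{tabular}{lll}
\toprule
affected dimensions & no private CPs & one private CP per dimension \\
\midrule
$s=N^{\beta}$, $1/2<\beta\le1$ & $N^{1/2-\beta}$ & $N^{1/2-\beta}$ \\
$s=N^{\beta}$, $0<\beta<1/2$ & $\log N$ & $N^{1-2\beta}\log N$ \\
$s\ge2$ fixed & $\log N$ & $N^{s/(s-1)}$ \\
\bottomrule
\end{tabular}
\end{center}
\end{table}

Our second main result (Theorem~\ref{thm:sharp}) gives the sharp boundary when the localization error is small compared with the spacing $1/\lambda$.
For small jumps and $s\gg\log(T\delta^2)$, it reads
\begin{align*}
s^2\delta^2=12\,N\lambda\log(T\delta^2).
\end{align*}
The lower bound holds even if the law of the private CPs is known.
The matching test is valid whenever the dimensions are independent and have stationary increments.
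Its validity thus needs neither normality nor a known temporal covariance, and this robustness costs nothing, even in the leading constant.

In \S\ref{sec:setup}, we describe the model and earlier work.
In \S\ref{sec:main}, we introduce the tests and state the main results.
In \S\ref{sec:extension}, we treat multiple CPs.
The scores used by the optimal tests are given in Appendix~\ref{sec:scores}, and all proofs are in Appendices~\ref{sec:proofs} and~\ref{sec:lemmas}.

\paragraph{Notations}
We write $[N]=\{1,\ldots,N\}$ and $z_+=\max(z,0)$, and $I\{\cdot\}$ is the indicator function.
Intervals of time points are sets of integers.
A jump at \emph{position} $u$ lies between the time points $u$ and $u+1$.
The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless stated otherwise.

\section{Problem Setup and Related Work}
\label{sec:setup}

\subsection{Problem Setup}
We observe an $N$-by-$T$ matrix with entries
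\begin{align}
\label{eq:model}
Y_{i,t}=\mu_i+\sum_{u=1}^{t-1}J_{i,u}+a_iI\{t>\tau\}+Z_{i,t},
\qquad i\in[N],\ t\in[T].
\end{align}
All $J_{i,u}$ and $Z_{i,t}$ are independent, and $Z_{i,t}\sim\text{N}(0,1)$.
The private jumps $J_{i,u}$ of row $i$ have a law $F_i$ that does not depend on $u$.
The levels $\mu_i$ and the laws $F_i$ are unknown and arbitrary, except that $\bP(J_{i,u}\ne0)\le\lambda$.
Throughout, $0\le\lambda\le1/4$, $2\le s\le N$ and $\delta>0$.

\paragraph{Hypotheses}
The null hypothesis $\cN$ is the set of laws \eq{eq:model} with all $a_i=0$.
The alternative $\cA=\cA(s,\delta,\lambda)$ is the set of laws \eq{eq:model} in which $\tau\in\cT:=[T/4,3T/4]$, at least $s$ of the $a_i$ are non-zero, and every non-zero $a_i$ satisfies $|a_i|\ge\delta$.
We call the rows with $a_i\ne0$ \emph{carriers}.
The \emph{risk} of a test is its largest rejection probability on $\cN$ plus its largest acceptance probability on $\cA$.

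\paragraph{A distribution-free null hypothesis}
Let $\cS\supset\cN$ be the set of all laws under which the rows are independent and the increments $(Y_{i,t+1}-Y_{i,t})_t$ of each row are a segment of a strictly stationary sequence.
The rows may have different laws, and no moment, mixing or ergodicity condition is imposed.
Our lower bounds concern $\cN$, while our tests are valid on all of $\cS$.

\subsection{Related Work}

\paragraph{Inference without private CPs}
\citet{UT17} applied the selective inference of \citet{Lee16} to aggregated CUSUM scores, and \citet{Sug21} reduced the conditioning and treated multiple CPs.
Both work with Gaussian noise of known covariance.
Scan tests for simultaneous CPs were studied by \citet{Zha10}.
Detection boundaries were found by \citet{JCL13} and \citet{CW15} for aligned segments, and by \citet{EH19}, \citet{LGS21} and \citet{PCV23} for sparse CPs.
The first term of \eq{eq:intro} is the rate of \citet{CCT17}.
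\citet{LGS21} showed that an additional $\log\log T$ enters this rate if $\tau$ may approach the ends of the sequence, which we exclude.
In all of these boundaries, a change in any one dimension belongs to the alternative.

\paragraph{Inference with private CPs}
In genomics, private aberrations are often accounted for by shifting the rows cyclically against each other.
\citet{WWN15} proved asymptotic validity of this procedure for a class of stationary rows.
Finite-sample guarantees for time-shift tests under stationarity were given by \citet{Har20}, \citet{YS24} and \citet{Lia25}.
These results concern the false detection probability.
To our knowledge, the detection boundary in the presence of private CPs has not been determined, even in order of magnitude.

\paragraph{Tools}
Our tests multiply and average e-values \citep{VW21}, in the spirit of the average likelihood ratio of \citet{CW15}.
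Their calibration is a non-randomized form of a device of \citet{BC89}, who place the observation at a random position among its comparisons.
The lower bounds use the second moment method \citep{IS03} and, as in \citet{CW15}, a reduction to independent blocks.
Identity \eq{eq:change} below is a change of measure of the kind used by \citet{SY00}.
The likelihood ratio process behind \eq{eq:P} is classical \citep{IH81}.

\section{Optimal Detection of a Common CP}
\label{sec:main}

\subsection{Proposed Class of Tests}
Let $H=\lfloor T/8\rfloor$.
A \emph{score} is a bounded measurable function $g\ge0$ of $2H$ values that is unchanged when a constant is added to all of them.
Put $g_{i,t}=g(Y_{i,t-H+1},\ldots,Y_{i,t+H})$.
We compare the score at $t\in\cT$ with a triangular average of the scores in the same row:
\begin{align*}
\bar g_{i,t}=\sum_{|j|<H}\frac{H-|j|}{H^2}\,g_{i,t+j},
\qquad
e_{i,t}=\frac{1+g_{i,t}}{1+\bar g_{i,t}}.
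\end{align*}
Let $G$ consist of every $b$-th point of $\cT$, starting with the first.
We aggregate over dimensions and scan over time by
\begin{align}
\label{eq:test}
E_t=\prod_{i\in[N]}e_{i,t},
\qquad
\bar E=\frac1{|G|}\sum_{t\in G}E_t,
\qquad
\text{and reject if }\bar E\ge1/\alpha.
\end{align}
A test in this class is specified by the score $g$ and the spacing $b$.

\subsection{Validity and Selective Inference}

\begin{lemm}
\label{lem:valid}
If row $i$ has stationary increments, then $\bE e_{i,t}\le1$.
Hence the test \eq{eq:test} has false detection probability at most $\alpha$ under every law in $\cS$.
\end{lemm}

The error can also be controlled conditionally on a selected position, as selective inference requires.

\begin{prop}
\label{prop:selective}
Draw $\hat t\in G$ with probabilities proportional to $1+E_t$, and let $p=\min\{1,4/(1+\bar E)\}$.
Under every law in $\cS$, we have $\bP(p\le\alpha\mid\hat t=t)\le\alpha$ for all $t\in G$ and $\alpha\in(0,1)$.
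\end{prop}

Since $p\le\alpha$ whenever \eq{eq:test} rejects at level $\alpha/4$, this selective $p$-value attains the same boundaries as the tests below.

\subsection{Power Analysis}
Recall that $n=\lambda T$ and $M=Nn$.
Define $d=\min(\delta^2,1)$ and
\begin{align*}
r_0=\log\Bigl(1+\frac{\sqrt N}{s}\Bigr),
\qquad
r_1=\frac ns\sqrt{N\log(1+n)},
\qquad
r_2=\frac Ms\Bigl\{\Bigl(1+\frac M{s^2}\Bigr)^{1/(s-1)}-1\Bigr\}.
\end{align*}

\begin{theo}[Minimax boundary]
\label{thm:rate}
For every $\alpha\in(0,1)$, there are constants $C,c>0$, depending only on $\alpha$, such that the following holds for all $N,s,\delta,\lambda$ and all $T\ge C$.
\begin{itemize}
\item[(a)] If $T\delta^2\ge Cr_0$ and $Td\ge C(r_1+r_2)$, then a test of the form \eq{eq:test} has false detection probability at most $\alpha$ on $\cS$ and power at least $1-\alpha$ on $\cA$.
\item[(b)] If $T\delta^2\le cr_0$ or $Td\le c(r_1+r_2)$, then every test has risk at least $1-\alpha$.
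\end{itemize}
\end{theo}

The proof is in Appendices~\ref{subsec:upper} and~\ref{subsec:lower}.
The three terms correspond to three obstacles.
The term $r_0$ is due to the noise.
The term $r_1$ is due to large private jumps, which cut each row into pieces of length about $1/\lambda$.
The term $r_2$ is due to private jumps of size $\delta$, which imitate the common one.
For $s=2$, we have $r_2=M^2/8$, which is the birthday problem with $Td$ distinguishable positions.
Note that if $T\le cr_2$, no lower bound on the jump size makes detection possible.

To state the sharp boundary, let $(W_u)_{u\in\bZ}$ be a two-sided random walk with $W_0=0$ and standard normal steps.
For an interval $\cU\subset\bZ$ containing $0$, define
\begin{align}
\label{eq:P}
P_{\cU}=\Bigl\{\sum_{u\in\cU}\exp\bigl(\delta W_u-\delta^2|u|/2\bigr)\Bigr\}^{-1},
\qquad
P=P_{\bZ}.
\end{align}
Thus $P$ is the posterior probability, under a flat prior, of the true position of an isolated jump of size $\delta$.
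With $U\sim{\rm Unif}(0,1)$ independent of $P$, put
\begin{align*}
\cI=s\,\bE\log\Bigl(1+\frac{sUP}{N\lambda}\Bigr).
\end{align*}

\begin{theo}[Sharp boundary]
\label{thm:sharp}
Consider any sequence of parameters such that $d/\lambda\to\infty$ and $d/\lambda\le(Td)^A$ for some fixed $A>0$.
The second condition holds, for example, if $\lambda T\ge1$.
\begin{itemize}
\item[(a)] If $\liminf\cI/\log(Td)>1$, there are tests of the form \eq{eq:test} whose false detection probability tends to $0$ uniformly on $\cS$ and whose power tends to $1$ uniformly on $\cA$.
\item[(b)] If $\limsup\cI/\log(Td)<1$, the risk of every test is at least $1-o(1)$.
\end{itemize}
\end{theo}

\begin{coro}
\label{cor:twelve}
If in addition $s/\log(Td)\to\infty$, then Theorem~\ref{thm:sharp} holds with $\cI$ replaced by $s^2\bE P/(2N\lambda)$.
If also $\delta\to0$, then $\bE P\sim\delta^2/6$, and it holds with $\cI$ replaced by $s^2\delta^2/(12N\lambda)$.
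\end{coro}

The proofs are in Appendices~\ref{subsec:sharp} and~\ref{subsec:twelve}.

\begin{rema}
The tests are tuned to $(s,\delta,\lambda)$, although their validity does not depend on the tuning.
The constant $12$ is also attained without this knowledge, provided that $s\delta^2/(N\lambda)$ is bounded and $\log\log(NT)=o(\log(T\delta^2))$.
To see this, average the statistics $\bar E$ of Appendix~\ref{subsec:score3}, where defined, over geometric grids of ratio $1+1/\log(NT)$ for $2\le s\le N$, $1/T\le\delta^2\le1$ and $1/(NT)\le\lambda\le1/4$.
The average still has mean at most one on $\cS$.
The set $\cA$ grows when $s$ or $\delta$ decreases or $\lambda$ increases, so it is covered by a grid point within factors $1+o(1)$ of the true parameters.
At that point, Appendix~\ref{subsec:sharp} gives $\bar E\ge(T\delta^2)^\eta$ with probability tending to one, for some $\eta>0$.
This outweighs the $(\log NT)^{O(1)}$ grid points.
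\end{rema}

\begin{rema}
When $d/\lambda$ stays bounded, we obtain the order of the boundary but not its constant.
Independence of the rows is used throughout.
Some such assumption is needed, since jointly stationary rows can have common CPs.
\end{rema}

\section{Extension to Multiple CP Detection}
\label{sec:extension}
Lemma~\ref{lem:valid} holds for any $H$, and it only involves the window $[t-2H+2,t+2H-1]$.
With a smaller $H$, the statistics $E_t$ therefore give local tests.
They also give a confidence statement on how many patients are involved.
Fix $H$, a score, and a set $G$ of points whose windows lie in $[T]$.
Let $k(t)$ be the number of rows whose increments in the window of $t$ are not a segment of a stationary sequence.
Let $\hat k(t)$ be the smallest number of factors that must be deleted from $\prod_ie_{i,t}$ to bring it below $|G|/\alpha$.

\begin{prop}
\label{prop:multiple}
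If the rows are independent, then $\bP(\hat k(t)\le k(t)\text{ for all }t\in G)\ge1-\alpha$.
\end{prop}

This is the closed testing argument of \citet{GS11}.
Suppose that several common CPs are added to \eq{eq:model}.
Private CPs do not count towards $k(t)$, so $\hat k(t)$ is a simultaneous lower confidence bound on the number of patients who carry a common CP in the window of $t$.
We make no optimality claim for this bound.

\appendix

\section{Examples of Scores}
\label{sec:scores}
We fix a row and omit its index.
For a window length $w$, let
\begin{align*}
S_u=\sum_{v=u+1}^{u+w}Y_v-\sum_{v=u-w+1}^{u}Y_v
\end{align*}
be the unnormalized local CUSUM.
A jump of size $a$ at position $v$ contributes $a(w-|u-v|)_+$ to $S_u$.
We denote the contribution of the noise by $\xi_u\sim\text{N}(0,2w)$.
The first two scores fit in the window of \S\ref{sec:main} if $w\le T/24$.
All three are unchanged when the row is multiplied by $-1$.

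\subsection{Bounded contrast}
\label{subsec:score1}
This score is used for dense changes.
For $\gamma>0$, let
\begin{align*}
g_t=\gamma\{1-\exp(-V_t^2/2)\},
\qquad
V_t=(S_t-S_{t-2w})/\sqrt w,
\qquad
b=\lceil w/2\rceil.
\end{align*}
The subtraction makes the effect of the private jumps symmetric, so that they cannot cancel a weak common jump on average.

\subsection{Local CP estimates}
\label{subsec:score2}
This score is used for sparse changes.
Let $D$ be the set of $u$ such that $|S_u|\ge w\delta/2$ and $|S_u|>|S_v|$ whenever $0<|v-u|\le w$.
These are the thresholded local maximizers of \citet{HNZ13}.
For $\gamma>0$, let
\begin{align*}
g_t=\gamma\sum_{u\in D:\,|u-t|\le w}\exp(-d|u-t|),
\qquad
b=\lceil1/d\rceil.
\end{align*}

\subsection{Posterior probability}
\label{subsec:score3}
This score attains the sharp boundary.
Put $x=Td$, $R=d/\lambda$, $y=sR/N$ and
\begin{align*}
K=\min(R,x)^{1/10},\quad
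w=\lceil K/d\rceil,\quad
h=\lceil K^5/d\rceil,\quad
\omega=K^{-2}\sqrt d,\quad
B=(\log K)^{1/4},\quad
b=\Bigl\lceil\frac1{d\log K}\Bigr\rceil.
\end{align*}
Let $m_-$ and $m_+$ be the averages of the row over $(t-w-h,t-w]$ and $(t+w,t+w+h]$.
Put $\hat a=m_+-m_-$ and $\sigma=\text{sgn}(\hat a)\min(1,\delta/|\hat a|)$.
With auxiliary independent standard normal variables $Z'_u$, define
\begin{align*}
\tilde Y_u=\sigma(Y_u-m_-)+\sqrt{1-\sigma^2}\,Z'_u,
\qquad t-w<u\le t+w.
\end{align*}
This reduces a larger jump to size about $\delta$ and keeps the noise variance equal to one.
Let $Q_v$ be the law of $(\delta I\{u>v\}+Z_u)_{t-w<u\le t+w}$.
Let $\cC_t$ be the event that $|S_t|\ge w\delta/2$ and $|\hat a|\ge\delta-2\omega$.
The score is
\begin{align*}
g_t=I\{\cC_t\}\,\bE\bigl[y\min(p_t/d,B)\mid Y\bigr],
\qquad
p_t=\Bigl\{\sum_{|v-t|<w}\frac{{\rm d}Q_v}{{\rm d}Q_t}(\tilde Y)\Bigr\}^{-1}.
\end{align*}
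It fits in the window of \S\ref{sec:main} when $K$ is large, because $w+h\lesssim TK^5/x\le T/K^5$.

\section{Proofs of Main Results}
\label{sec:proofs}
We use the abbreviations
\begin{align*}
x=Td,\qquad q=N/s^2,\qquad L=\log(1+n),\qquad y_0=(1+nq)^{1/(s-1)}-1,
\end{align*}
so that $r_0=\log(1+\sqrt q)$, $r_1=n\sqrt{qL}$ and $r_2=My_0/s$.
For $z>-1$, put
\begin{align*}
\Psi(z)=\int_0^1\log(1+zu)\,{\rm d}u,
\qquad\text{so that}\qquad
z\Psi(z)=(1+z)\log(1+z)-z\le z^2.
\end{align*}
On $[0,\infty)$, the function $\Psi$ is increasing and $1/2$-Lipschitz, with $\Psi(0)=0$.
We also use the inequality $\log^2(1+z)\le z^2/(1+z)$.
The following four lemmas are proved in Appendix~\ref{sec:lemmas}.

\begin{lemm}
\label{lem:power}
Let the rows be independent, $t\in G$ and $0<\vartheta\le1$.
Define
\begin{align*}
\Gamma_i=-\vartheta^{-1}\log\bE(1+g_{i,t})^{-\vartheta}-\bE\bar g_{i,t},
\qquad
\Gamma=\sum_i\Gamma_i.
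\end{align*}
Then $\bP(\log E_t\le\Gamma-z)\le e^{-\vartheta z/2}$ for $z>0$.
In particular, the test \eq{eq:test} has power at least $1-\alpha$ if
\begin{align}
\label{eq:suffices}
\Gamma\ge\log|G|+3\vartheta^{-1}\log(1/\alpha).
\end{align}
The first term of $\Gamma_i$ is at least $\bE\psi(g_{i,t})$, where $\psi(z)=\{1-(1+z)^{-\vartheta}\}/\vartheta$.
On $[0,\infty)$, $\psi$ is increasing and concave, and $\varphi(z):=z-\psi(z)$ satisfies $0\le\varphi(z)\le\min(z,z^2)$.
\end{lemm}

\begin{lemm}
\label{lem:rates}
\begin{itemize}
\item[(i)] $(1+n)\min\{1,\sqrt{q(1+L)}\}\lesssim\min(r_0,1)+\min(r_1,n)$.
\item[(ii)] $r_1\le\max(n,2r_2)$ and $r_2\le2(nq)^2$. If $q(1+L)<1$, then $r_2\le4r_1\le4n$.
\item[(iii)] For every $A_1$, there is $A_2$, depending only on $A_1$, such that $z\ge A_2(y_0+1/s)$ implies $(1+z)^s\ge A_1sz(1+nq)$.
\end{itemize}
\end{lemm}

\begin{lemm}
\label{lem:posterior}
\begin{itemize}
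\item[(i)] If $|\cU|\le\lceil1/d\rceil$, then $\bE P_\cU\le e/|\cU|$ and $\bE P_\cU^2\le e^3/|\cU|^2$.
\item[(ii)] Let $X=P/d$ and $X_w=P_{(-w,w)}/d\ge X$.
Then $\bE X^{-1/2}\lesssim1$, and $\bE X_w^2\lesssim1$ for $w\ge\lceil1/d\rceil$.
Moreover, $\bE(X_w-X)\to0$ as $wd\to\infty$, uniformly in $\delta$.
\end{itemize}
\end{lemm}

\begin{lemm}
\label{lem:blocks}
Let $\lambda>0$.
Consider a row with $\mu=0$ whose private jumps are $\delta$ times ${\rm Poisson}(\lambda)$ variables.
Let $\tau_j+\cU$, $j\in[m]$, be disjoint intervals in $\cT$.
One can reveal side information so that the following holds.
If $\ell_j$ is the likelihood ratio of $(a,\tau)=(\delta,\tau_j)$ to $a=0$, then under $a=0$ the $\ell_j$ are independent, and for $\varepsilon>0$,
\begin{align*}
\bE\ell_j^2\le\frac{1+\lambda|\cU|}{\lambda}\,\bE P_\cU,
\qquad
\bE\bigl[\varepsilon\ell_j\Psi(\varepsilon\ell_j)\bigr]\le\varepsilon\,\bE\Psi(\varepsilon P_\cU/\lambda)+\varepsilon^2|\cU|\,\bE P_\cU.
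\end{align*}
\end{lemm}

The private jumps in Lemma~\ref{lem:blocks} are admissible, since $1-e^{-\lambda}\le\lambda$.

In all upper bounds, $t$ is the point of $G$ with $0\le\tau-t\le b-1$, and $|G|\le T/b$.
By symmetry, we take $a\ge\delta$ for a carrier.
For a non-carrier, stationarity gives $\bE\bar g_t=\bE g_t$, and hence
\begin{align}
\label{eq:noncarrier}
\Gamma_i\ge-\bE\varphi(g_t).
\end{align}

\subsection{Proof of Theorem~\ref{thm:rate}(a)}
\label{subsec:upper}
Either $x=T\delta^2\ge Cr_0$ or $x=T\ge C$.
Together with $x\ge Cr_1$, Lemma~\ref{lem:rates}(i) gives
\begin{align}
\label{eq:star}
x\gtrsim C(1+n)\min\{1,\sqrt{q(1+L)}\}.
\end{align}
We choose a small $c_1=c_1(\alpha)\le1$ first, and $C$ afterwards.

\paragraph{Dense case: $q(1+L)\le c_1$.}
Use the score of Appendix~\ref{subsec:score1} with $w=\lfloor\min(c_2T,1/\lambda)\rfloor$, where $c_2\le1/24$ is a small absolute constant.
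Then $w\asymp T/(1+n)$.

Write $V_u=V_u^0+\theta_u$, where $\theta_u$ is the contribution of the common jump.
Without that jump, $S_u$ and $S_{u-2w}$ are independent and identically distributed.
Each involves fewer than $2w$ private jumps, and the characteristic function of a private jump has modulus at least $1-2\lambda\ge2^{-4\lambda}$.
Hence the characteristic function $f$ of $V_u^0$ is real, does not depend on $u$, and satisfies $2^{-16}e^{-2\zeta^2}\le f(\zeta)\le1$.
With $\zeta\sim\text{N}(0,1)$, we obtain
\begin{align*}
\bE e^{-(V_u^0)^2/2}-\bE e^{-V_u^2/2}
=\bE\bigl[f(\zeta)\{1-\cos(\zeta\theta_u)\}\bigr]
\asymp\min(\theta_u^2,1).
\end{align*}
For a carrier, $\theta_t\ge a\sqrt w/2$.
Also $|\theta_u|\le a\sqrt w$ for all $u$, and $\theta_u\ne0$ for at most $4w$ values of $u$.
The weights in $\bar g_t$ are at most $1/H$.
If $c_2$ is small, it follows that
\begin{align*}
\bE g_t-\bE\bar g_t\ge c_3\gamma\min(w\delta^2,1)
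\end{align*}
for an absolute $c_3>0$.
Every row satisfies $\Gamma_i\ge\bE g_t-\bE\bar g_t-\gamma^2$.
Take $\vartheta=1$ and $\gamma=c_3s\min(w\delta^2,1)/(2N)$.
By \eq{eq:star},
\begin{align*}
\Gamma\ge\frac{c_3^2\min(w\delta^2,1)^2}{4q}\gtrsim\min(C^2,1/c_1)(1+L).
\end{align*}
Since $\log|G|\lesssim1+L$, condition \eq{eq:suffices} holds for small $c_1$ and large $C$.

\paragraph{Sparse case: $q(1+L)>c_1$.}
Put $\lambda'=\lambda+1/(qT)$ and $R'=d/\lambda'=x/(n+1/q)$.
Here $1/q\le(1+n)/c_1$.
By \eq{eq:star}, both $x$ and $R'$ are as large as we wish when $C$ is large.
Use the score of Appendix~\ref{subsec:score2} with
\begin{align*}
w=\bigl\lfloor\min\{T/24,(d\lambda')^{-1/2}\}\bigr\rfloor,
\qquad
\gamma=c_4sR'/N,
\qquad
\vartheta=1/24,
\end{align*}
where $c_4\le1$ is a small absolute constant.
Then $wd\asymp\min(x,\sqrt{R'})$ is large, so $b\le w/2$.
Also $w\lambda'\le R'^{-1/2}$ and $\gamma\le R'$.

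\emph{Step 1: the noise.}
The variable $\xi_u$ is a second difference, at lag $w$, of the partial sums of the $Z_v$.
By the maximal inequality for Gaussian random walks, there is an absolute $c_5\in(0,1/24]$ such that
\begin{align}
\label{eq:noise}
\bP\Bigl(\max_{|u-u_0|\le2w}|\xi_u|\ge w\delta/4\Bigr)\le2e^{-c_5w\delta^2}\lesssim w\lambda'
\end{align}
for every $u_0$.
To check the last inequality, suppose first that $w=\lfloor(d\lambda')^{-1/2}\rfloor$.
Then $e^{-c_5w\delta^2}\lesssim1/(wd)\lesssim w\lambda'$.
Otherwise $w=\lfloor T/24\rfloor$, and $T\delta^2\ge Cr_0$ gives $e^{-c_5w\delta^2}\le e^{-2r_0}\le1/q\lesssim w\lambda'$.

\emph{Step 2: non-carriers.}
The points of $D$ are more than $w$ apart.
By stationarity, $w\bP(u\in D)$ is therefore the probability that $D$ meets a given interval of $w$ points.
This requires either a private jump at one of at most $3w$ positions or the event in \eq{eq:noise}.
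Thus $\bP(u\in D)\lesssim\lambda'$.
Since $\sum_ue^{-d|u|}\le3/d$, we get $\bE g_t\lesssim\gamma/R'$.
Also $g_t\le2\gamma$.
By \eq{eq:noncarrier}, the non-carriers together lower $\Gamma$ by at most an absolute multiple of
\begin{align}
\label{eq:loss1}
N\min(1,\gamma)\gamma/R'=c_4s\min(1,\gamma).
\end{align}

\emph{Step 3: the average score of a carrier.}
The common jump affects whether $u\in D$ only if $|u-\tau|<2w$.
At most four points of $D$ lie there, and each contributes at most $3\gamma/(dH)$ to $\bar g_t$.
With Step 2, this gives
\begin{align}
\label{eq:loss2}
\bE\bar g_t\lesssim\gamma/R'+\gamma/x\le2c_4\min(1,\gamma).
\end{align}
For the last inequality, we used $R',x\ge1/c_4$, as well as $\gamma/R'=c_4s/N$ and $\gamma/x=c_4/\{s(1+nq)\}$.

\emph{Step 4: the score of a carrier at $t$.}
Let $\hat u$ be the almost surely unique maximizer of $a(w-|u-\tau|)+\xi_u$ over $|u-\tau|\le w$.
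For $0\le j\le w$, each of $\xi_{\tau+j}-\xi_\tau$ and $\xi_{\tau-j}-\xi_\tau$ is a Gaussian random walk with step variance $6$.
If $|\hat u-\tau|\ge k$, then one of these walks is at least $aj$ at some $j\ge k$.
The maximal inequality for the exponential martingale with parameter $a/6$ gives
\begin{align*}
\bP(|\hat u-\tau|\ge k)\le2e^{-a^2k/12}.
\end{align*}
Hence $\Delta=d|\hat u-\tau|$ satisfies $\bE e^{\vartheta\Delta}\le3$.

Consider the event that there is no private jump within $3w$ of $\tau$, that $\max_{|u-\tau|\le2w}|\xi_u|<w\delta/4$, and that $|\hat u-\tau|\le w/2$.
By \eq{eq:noise}, it fails with probability $\lesssim w\lambda'\le R'^{-1/2}$.
On this event, $S_{\hat u}>3w\delta/4$.
Moreover, $S_u>-w\delta/4$ for $|u-\tau|\le2w$, and $S_u<w\delta/4$ for $w\le|u-\tau|\le2w$.
So $\hat u\in D$ and $|\hat u-t|\le w$, which gives $g_t\ge\gamma e^{-1-\Delta}$.
Therefore
\begin{align*}
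\bE(1+g_t)^{-\vartheta}\lesssim R'^{-1/2}+\gamma^{-\vartheta}\lesssim\gamma^{-\vartheta}.
\end{align*}
In addition, $g_t\gtrsim\gamma$ with probability at least $1/2$, so $\bE\psi(g_t)\gtrsim\min(1,\gamma)$.
We use the first bound when $\gamma$ exceeds a large absolute constant, and the second otherwise.
This gives
\begin{align}
\label{eq:gain}
-\vartheta^{-1}\log\bE(1+g_t)^{-\vartheta}\ge\log(1+2c_6\gamma)
\end{align}
for an absolute $c_6>0$ that does not depend on $c_4$.

\emph{Step 5: conclusion.}
We have $\log(1+2c_6\gamma)-\log(1+c_6\gamma)\gtrsim\min(1,\gamma)$.
If $c_4$ is small, \eq{eq:loss1}--\eq{eq:gain} show that every carrier has $\Gamma_i\ge0$ and that
\begin{align*}
\Gamma\ge s\log(1+z),
\qquad
z=c_6\gamma=\frac{c_4c_6\,x}{s(1+nq)}.
\end{align*}
If $nq\ge1$, then $x\ge Cr_2$ gives $z\gtrsim Cy_0$, and $y_0\ge(\log2)/s$.
If $nq<1$, then $z\gtrsim x/s$ and $y_0\le2/s$.
In both cases, $z/(y_0+1/s)$ is as large as we wish.
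By Lemma~\ref{lem:rates}(iii), $(1+z)^s\ge\alpha^{-72}x$ for large $C$.
Since $|G|\le x$, condition \eq{eq:suffices} holds. \qed

\subsection{Proof of Theorem~\ref{thm:rate}(b)}
\label{subsec:lower}
It suffices to find a mixture of laws in $\cA$ whose $\chi^2$-divergence from a mixture of laws in $\cN$ is at most $\alpha^2$.
We may reveal side information, since this can only increase the divergence.

In each construction, the rows are i.i.d.\ under the null.
The carriers form a uniformly random set $\cC$ of size $s$, and $\tau$ is drawn independently from a prior.
Let $\ell_\tau$ be the likelihood ratio of one carrier, and put $\kappa(\tau,\tau')=\bE_0\ell_\tau\ell_{\tau'}-1$, where $\bE_0$ is the null expectation.
In each construction, $\kappa\ge0$.
With primes denoting independent copies,
\begin{align}
\label{eq:chi}
1+\chi^2=\bE(1+\kappa)^{|\cC\cap\cC'|}\le\bE(1+s\kappa/N)^s\le\bE e^{\kappa/q}.
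\end{align}
Here we used that a convex function of a hypergeometric variable has expectation at most that for the corresponding binomial variable \citep[Theorem~4]{Hoe63}.
We show that, for small $c_0=c_0(\alpha)$, each of the following three conditions is sufficient.

\paragraph{Condition 1: $T\delta^2\le c_0r_0$.}
Take $\mu_i=0$, no private jumps, a fixed $\tau$, and $a_i=\pm\delta$ with independent uniform signs.
Then
\begin{align*}
\kappa\le\cosh(T\delta^2)-1\le(e^{T\delta^2}-1)^2\le c_0^2q,
\end{align*}
and so $\chi^2\le e^{c_0^2}-1$.

\paragraph{Condition 2: $x\le c_0\min(r_1,n)$.}
Here $d=\delta^2$, and $R:=\delta^2/\lambda\le c_0\min(1,\sqrt{qL})$.
Take $\tau$ uniform on $\cT$ and $a_i=\pm\delta$ as before.
Let $\mu_i\sim\text{N}(0,v)$.
Let each private jump be $\text{N}(0,v)$ with probability $\lambda$ and zero otherwise, and reveal the positions of the non-zero ones.

Given these positions, a null row is centered Gaussian.
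As $v\to\infty$, its inverse covariance tends to the projection $\Pi$ that subtracts the mean on each segment between private jumps.
With $\mathbf{1}_\tau=(I\{u>\tau\})_{u\in[T]}$, it follows that
\begin{align*}
\kappa(\tau,\tau')\to\bE\cosh(\delta^2\mathbf{1}_\tau^\top\Pi\mathbf{1}_{\tau'})-1.
\end{align*}
Let $\tau\le\tau'$.
The inner product is zero if there is a private jump in $[\tau,\tau']$.
Otherwise both positions lie inside one segment $(l,r]$, and it equals $(\tau-l)(r-\tau')/(r-l)\le\tau-l$.
The variable $\tau-l$ is independent of the jumps in $[\tau,\tau']$.
It is dominated by a geometric variable, so its $k$-th moment is at most $k!/\lambda^k$.
Hence
\begin{align*}
\lim_{v\to\infty}\kappa(\tau,\tau')\le e^{-\lambda|\tau-\tau'|}\sum_{k\ge1}R^{2k}\le2c_0^2qL\,e^{-\lambda|\tau-\tau'|}.
\end{align*}
By \eq{eq:chi} and convexity of the exponential,
\begin{align*}
\limsup_{v\to\infty}\chi^2\le\{(1+n)^{2c_0^2}-1\}\,\bE e^{-\lambda|\tau-\tau'|}\le2c_0^2n\cdot\frac3{\lambda|\cT|}\lesssim c_0^2.
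\end{align*}

\paragraph{Condition 3: $x':=\max(x,n,1)\le c_0r_2$.}
Use Lemma~\ref{lem:blocks} with $|\cU|=\lceil T/(4x')\rceil\le\lceil1/d\rceil$.
Since $1\le x'\le T$, we can fit $m\gtrsim x'$ blocks in $\cT$.
Take $\tau$ uniform on $\{\tau_1,\ldots,\tau_m\}$.
Then $\kappa=0$ for $\tau\ne\tau'$, and Lemma~\ref{lem:posterior}(i) gives $\kappa(\tau,\tau)\le e(1+4x'/n)\le14x'/n$.
Put $z=14sx'/M\le14c_0y_0$.
By convexity,
\begin{align*}
(1+z)^{s-1}\le1+14c_0\{(1+y_0)^{s-1}-1\}=1+14c_0nq.
\end{align*}
Therefore, by \eq{eq:chi},
\begin{align*}
\chi^2\le\frac{(1+z)^s-1}m\le\frac{sz(1+z)^{s-1}}m\lesssim\frac1{nq}+c_0\lesssim\sqrt{c_0}.
\end{align*}
The last step uses $1/c_0\le r_2\le2(nq)^2$.

\paragraph{Conclusion.}
Suppose that all three conditions fail.
Then $x\ge c_0\min(r_0,1)$, $x\ge c_0\min(r_1,n)$ and $r_2\le\max(x,n,1)/c_0$.
If $q(1+L)\ge1$, Lemma~\ref{lem:rates}(i) gives $1+n\lesssim x/c_0$, and then Lemma~\ref{lem:rates}(ii) gives $r_1+r_2\lesssim x/c_0^2$.
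If $q(1+L)<1$, Lemma~\ref{lem:rates}(ii) gives $r_1+r_2\le5\min(r_1,n)\le5x/c_0$.
Since also $T\delta^2>c_0r_0$, the hypothesis of (b) fails when $c$ is a small multiple of $c_0^2$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
\label{subsec:sharp}
Put $R=d/\lambda$ and $y=sR/N=sx/M$.
Then $R\to\infty$, $x\to\infty$, and
\begin{align*}
\cI=s\,\bE\Psi(yX),\qquad r_2/x=y_0/y,\qquad nq=x/(sy).
\end{align*}
By passing to subsequences, we may assume that either $y\to\infty$ or $y$ is bounded.
By Lemma~\ref{lem:posterior}(ii), $\bE X\lesssim1$ and $1/X$ is bounded in probability.
Hence $\cI\sim s\log y$ in the first case.
In the second case, $\cI\asymp sy$, where from now on constants may depend on the bound for $y$.

\paragraph{The case $y\to\infty$.}
Under (a), we eventually have $x\le y^{s/(1+\eta)}$ for some $\eta>0$.
Then $y_0\le(x/y)^{1/(s-1)}\le y^{1/(1+\eta)}$, so $r_2=o(x)$.
Next, $r_1\le\max(x/R,2r_2)=o(x)$.
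Finally, $q=R/(sy)\le x^A$ gives $r_0=o(x)$.
So Theorem~\ref{thm:rate}(a) eventually applies for every fixed $\alpha$.

Under (b), we eventually have $x\ge y^{s(1+\eta)}$.
Then $1+y_0\ge\{x/(sy)\}^{1/(s-1)}\ge y^{1+\eta}/2$, so $x=o(r_2)$.
Theorem~\ref{thm:rate}(b) eventually applies for every fixed $\alpha$.

\paragraph{Upper bound for bounded $y$.}
Use the score of Appendix~\ref{subsec:score3} with $\vartheta=1/B$.
Note that $0\le g_t\le yB$, and that $R$ is bounded by a fixed power of $K$ because $R\le x^A$.
We call $(t-w-h,t+w+h]$ the full window, and we write $\tilde g=y\min(p_t/d,B)$.

\emph{Step 1: an isolated jump.}
Condition on the jumps.
Suppose that the full window contains exactly one, of any size $a$, at a position $v$ with $|v-t|<w$.
Except with probability $4e^{-K/2}$, both $m_-$ and $m_+$ are within $\omega$ of their means.
If this holds and $|\hat a|\ge\delta-2\omega$, then $|\sigma a-\delta|\le4\omega$.
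Given such $m_-$ and $m_+$, the vector $\tilde Y$ is Gaussian with identity covariance, and each coordinate of its mean is within $5\omega$ of that of $Q_v$.
Its total variation distance from $Q_v$ is thus $O(\omega\sqrt w)=O(K^{-3/2})$.

\emph{Step 2: non-carriers.}
Since $\varphi$ is convex, $\bE\varphi(g_t)\le\bE[I\{\cC_t\}\varphi(\tilde g)]$.
The integrand is at most $y^2B^2$.
If there is no jump at a position $v$ with $|v-t|<w$, then $S_t=\xi_t$, and $\cC_t$ has probability at most $2e^{-K/16}$.
The probability of such a jump together with another one in the full window is $O(\lambda^2wh)=O(K^6/R^2)$.
In the remaining cases we use Step 1, noting that each $v$ has probability at most $\lambda$ and that $\lambda w\lesssim K/R$.
This gives
\begin{align*}
\bE\varphi(g_t)
&\le\lambda\sum_{|v-t|<w}\bE_{Q_v}\varphi(\tilde g)+y^2B^2\,O\Bigl(e^{-K/16}+\frac{K^6}{R^2}+\frac{K^{-1/2}}R\Bigr)\\
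&=\lambda\sum_{|v-t|<w}\bE_{Q_v}\varphi(\tilde g)+o(y^2/R).
\end{align*}
By the definition of $p_t$,
\begin{align}
\label{eq:change}
\sum_{|v-t|<w}\bE_{Q_v}\varphi(\tilde g)=\bE_{Q_t}\bigl[\varphi(\tilde g)/p_t\bigr].
\end{align}
Under $Q_t$, the variable $p_t/d$ has the law of $X_w$.
Put $X'=\min(X_w,B)$.
Since $N/R=s/y$, \eq{eq:noncarrier} shows that the non-carriers together contribute at least
\begin{align*}
-s\,\bE\frac{\varphi(yX')}{yX_w}-o(sy).
\end{align*}

\emph{Step 3: carriers.}
Except with probability $O(K^5/R)$, the full window contains no private jump.
In that case, $\cC_t$ fails with probability exponentially small in $K$.
The choice of $b$ gives $\delta^2(\tau-t)\le1/\log K$; in particular $t=\tau$ if $\delta>1$.
So the total variation distance between $Q_\tau$ and $Q_t$ is $O((\log K)^{-1/2})$.
All of these errors, and those of Step 1, are $o(1/B)$.
By concavity of $\psi$,
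\begin{align*}
\bE\psi(g_t)\ge\bE[I\{\cC_t\}\psi(\tilde g)]\ge\bE\psi(yX')-o(y).
\end{align*}
The common jump affects $O(h)$ of the terms in $\bar g_t$.
Each other term is non-zero with probability at most $2w\lambda+2e^{-K/16}$.
Thus
\begin{align*}
\bE\bar g_t\le yB\,O(K^5/x+K/R+e^{-K/16})=o(y).
\end{align*}
Hence $\Gamma_i\ge\bE\psi(yX')-o(y)$.
This is eventually positive, because $1/X_w$ is bounded in probability.

\emph{Step 4: conclusion.}
Uniformly on $\cA$, we have shown that
\begin{align*}
\Gamma\ge s\,\bE\Bigl[\psi(yX')-\frac{\varphi(yX')}{yX_w}\Bigr]-o(sy).
\end{align*}
Put $z=yX_w$.
If $X_w\le B$, the integrand equals $(1+1/z)\psi(z)-1$.
Since $\psi(z)\ge\log(1+z)-\vartheta\log^2(1+z)/2$, this is at least $\Psi(z)-\vartheta z/2$.
If $X_w>B$, the integrand is at least $-z\ge\Psi(z)-2yX_w^2/B$.
Now $\bE X_w^2\lesssim1$ and $\Psi(yX_w)\ge\Psi(yX)$, so
\begin{align*}
\Gamma\ge\cI-o(sy)=(1-o(1))\cI.
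\end{align*}
Under (a), there is $\eta>0$ such that eventually $\Gamma\ge(1+3\eta)\log x$.
Moreover, $|G|\le x\log K$ and $\vartheta\log x\to\infty$.
Lemma~\ref{lem:power} gives $\bar E\ge x^\eta$ with probability tending to one.
The test with $\alpha=1/\log x$ has the required properties.

\paragraph{Lower bound for bounded $y$.}
If $s$ is bounded, then $nq\to\infty$, so $r_2/x=y_0/y\to\infty$ and Theorem~\ref{thm:rate}(b) applies.
We may therefore assume that $s\to\infty$.

Use Lemma~\ref{lem:blocks} with $\cU=(-w,w)$, where now $w=\lceil d^{-1}\log\min(R,x)\rceil$.
There is room for $m\gtrsim x/\log x$ blocks, and we take $\tau$ uniform on their centers.
Make each row a carrier independently with probability $\varepsilon=(s+s^{2/3})/N$.
Then $\varepsilon\sim y/R\to0$, and there are at least $s$ carriers with probability tending to one.

The likelihood ratio for $\tau=\tau_j$ is $\Lambda_j=\prod_i(1+\zeta_{i,j})$, where $\zeta_{i,j}=\varepsilon(\ell_{i,j}-1)$.
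Under this alternative, $\log\Lambda_j$ is a sum of $N$ i.i.d.\ terms.
Dropping the indices and using $\bE_0\zeta=0$, we see that its mean is
\begin{align*}
N\bE_0[\zeta\Psi(\zeta)]
&\le N\bE_0[\varepsilon\ell\Psi(\varepsilon\ell)]+N\varepsilon^2\\
&\le N\varepsilon\,\bE\Psi(\varepsilon RX_w)+O(N\varepsilon^2wd)
=\cI+o(sy).
\end{align*}
The first inequality holds because $z\Psi(z)$ is increasing for $z\ge0$ and is at most $\varepsilon^2$ for $-\varepsilon\le z\le0$.
The last step uses $N\varepsilon\sim s$, $\varepsilon R\sim y$, $\bE(X_w-X)\to0$ and $wd=o(R)$.
The variance of $\log\Lambda_j$ is at most
\begin{align*}
N\bE_0[(1+\zeta)\log^2(1+\zeta)]\le N\varepsilon^2\bE_0\ell^2\lesssim N\varepsilon^2R\lesssim sy\lesssim\cI.
\end{align*}
Under (b), Chebyshev's inequality therefore gives an $\eta>0$ such that $\Lambda_j\le x^{1-\eta}$ with probability $1-o(1)$ under the $j$-th alternative, uniformly in $j$.

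Put $\Lambda'=m^{-1}\sum_j\Lambda_jI\{\Lambda_j\le x^{1-\eta}\}$.
Under the null, the $\Lambda_j$ are independent.
So $\Lambda'$ has mean at most one and variance at most $x^{1-\eta}/m\to0$.
The average power of any test is then at most
\begin{align*}
\bE_0[I\{\text{reject}\}\Lambda']+o(1)\le\bP_0(\text{reject})+o(1),
\end{align*}
which proves (b). \qed

\subsection{Proof of Corollary~\ref{cor:twelve}}
\label{subsec:twelve}
Let $\cI'=s^2\bE P/(2N\lambda)=sy\,\bE X/2$.
We have $\Psi(z)=z/2+O(z^2)$ for $z\ge0$, $\bE X\gtrsim1$ and $\bE X^2\lesssim1$.
Hence $\cI\sim\cI'$ along subsequences with $y\to0$.
Along subsequences with $y$ bounded away from zero, both $\cI$ and $\cI'$ are at least of order $s\gg\log x$.
This proves the first claim.

For the second, write $\delta W_u=\beta(\delta^2u)$ with a two-sided Brownian motion $\beta$.
As $\delta\to0$, the Riemann sum $\delta^2/P$ converges almost surely to $\int_{-\infty}^\infty e^{\beta(u)-|u|/2}{\rm d}u$, because the integrand is continuous and decays exponentially.
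By \citet{Duf90}, $\int_0^\infty e^{\beta(u)-u/2}{\rm d}u$ has the law of $2/\epsilon$, where $\epsilon$ is standard exponential.
So $P/\delta^2$ converges in law to $\epsilon_1\epsilon_2/\{2(\epsilon_1+\epsilon_2)\}$, with independent standard exponential $\epsilon_1,\epsilon_2$.
The ratio $U=\epsilon_1/(\epsilon_1+\epsilon_2)$ is uniform and independent of the sum.
The limit therefore has mean $\frac12\cdot2\cdot\bE[U(1-U)]=1/6$.
The means converge, since $\bE X^2\lesssim1$. \qed

\subsection{Proofs of Propositions~\ref{prop:selective} and~\ref{prop:multiple}}
Given $Y$, the point $t$ is selected with probability $(1+E_t)/\{|G|(1+\bar E)\}$.
By Jensen's inequality and $\bE\bar E\le1$, we have $\bP(\hat t=t)\ge1/(2|G|)$.
On the other hand,
\begin{align*}
\bP(\hat t=t,\ p\le\alpha)\le\frac{\alpha\,\bE(1+E_t)}{4|G|}\le\frac\alpha{2|G|}.
\end{align*}
This proves Proposition~\ref{prop:selective}.

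If $\hat k(t)>k(t)$, then the product of $e_{i,t}$ over the rows with stationary increments in the window of $t$ is at least $|G|/\alpha$.
This product has mean at most one.
Markov's inequality and a union bound over $G$ prove Proposition~\ref{prop:multiple}. \qed

\section{Proofs of Lemmas}
\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:valid}}
Put $f_j=1+g_{i,t+j}$ and $A_u=H^{-1}\sum_{j=0}^{H-1}f_{j-u}$.
Then $1+\bar g_{i,t}=H^{-1}\sum_{u=0}^{H-1}A_u$.
The score is a function of the increments, so $(f_j)$ is stationary.
By convexity of $z\mapsto1/z$ and then stationarity,
\begin{align*}
\bE e_{i,t}\le\frac1H\sum_{u=0}^{H-1}\bE\frac{f_0}{A_u}=\frac1H\sum_{u=0}^{H-1}\bE\frac{f_u}{A_0}=1.
\end{align*}
Under $\cS$, independence gives $\bE E_t\le1$.
Hence $\bE\bar E\le1$, and Markov's inequality applies. \qed

\subsection{Proof of Lemma~\ref{lem:power}}
Let $\rho=\vartheta/(1+\vartheta)\ge\vartheta/2$.
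By H\"older's inequality,
\begin{align*}
\bE e_{i,t}^{-\rho}\le(1+\bE\bar g_{i,t})^\rho\{\bE(1+g_{i,t})^{-\vartheta}\}^{\rho/\vartheta}\le e^{-\rho\Gamma_i}.
\end{align*}
Thus $\bE E_t^{-\rho}\le e^{-\rho\Gamma}$, and Markov's inequality gives the tail bound.
The power statement follows by taking $z=2\vartheta^{-1}\log(1/\alpha)$ and using $\bar E\ge E_t/|G|$.
The bound by $\bE\psi(g_{i,t})$ follows from $-\log u\ge1-u$.
The remaining claims follow from $\psi(0)=0$, $\psi'(0)=1$, $\psi'>0$ and $-2\le\psi''\le0$. \qed

\subsection{Proof of Lemma~\ref{lem:rates}}
(i) If $n\ge1$, the left-hand side is of order $n\min(1,\sqrt{qL})=\min(r_1,n)$.
If $n<1$, it is of order $\min(1,\sqrt q)\asymp\min(r_0,1)$.

(ii) We have $r_2=nqsy_0$ and $\log(1+nq)\le(s-1)y_0\le nq$.
Hence $nq\log(1+nq)\le r_2\le2(nq)^2$.
If $qL\le1$, then $r_1\le n$.
If $qL>1$, then $nq\ge n/L\ge\sqrt{1+n}-1$, so $r_2\ge nqL/2\ge r_1/2$.
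Finally, suppose that $q(1+L)<1$.
Since $1/s\le q<1$, we have $s-1>L\ge\log(1+nq)$.
Therefore $y_0\le2L/(s-1)$ and $r_2\le4nqL\le4r_1$.

(iii) Let $A_2\ge2$ and $\zeta=(z-y_0)/(1+y_0)$.
Then $\zeta\ge\min(z,A_2)/4$ and $sz\ge A_2$, and
\begin{align*}
\frac{(1+z)^s}{sz(1+nq)}=\frac{(1+z)(1+\zeta)^{s-1}}{sz}.
\end{align*}
If $z\le1$, this is at least $e^{sz/16}/(sz)$.
If $z>1$ and $s\le\sqrt{A_2}$, it is at least $\zeta/2\ge\sqrt{A_2}/8$.
If $z>1$ and $s>\sqrt{A_2}$, it is at least $(5/4)^{s-1}/s$.
Each bound tends to infinity with $A_2$, uniformly in its range. \qed

\subsection{Proof of Lemma~\ref{lem:posterior}}
Write $\rho_u=\exp(\delta W_u-\delta^2|u|/2)$ and $b=\lceil1/d\rceil$.
Note that $\delta^2(b-1)\le1\le\delta^2b$.

(i) By Jensen's inequality, $(|\cU|P_\cU)^k\le|\cU|^{-1}\sum_{u\in\cU}\rho_u^{-k}$ for $k=1,2$.
For $u\in\cU$, we have $\bE\rho_u^{-1}=e^{\delta^2|u|}\le e$ and $\bE\rho_u^{-2}=e^{3\delta^2|u|}\le e^3$.

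(ii) Since $X_w\le P_{[0,b-1]}/d$, part (i) gives $\bE X_w^2\le e^3$.
For $j\ge0$, the sum of $\rho_u$ over $jb\le u<(j+1)b$ is $\rho_{jb}$ times an independent variable of mean $b$.
Also $\bE\rho_{jb}^{1/2}=e^{-\delta^2jb/8}\le e^{-j/8}$.
By subadditivity and concavity of the square root,
\begin{align*}
\bE\Bigl(d\sum_{|u|\ge jb}\rho_u\Bigr)^{1/2}\lesssim e^{-j/8}.
\end{align*}
The case $j=0$ gives $\bE X^{-1/2}\lesssim1$.
The case $j=\lfloor w/b\rfloor$ shows that $1/X-1/X_w\to0$ in probability as $wd\to\infty$, uniformly in $\delta$.
Finally, $0\le X_w-X\le\min\{X_w,X_w^2(1/X-1/X_w)\}$.
Since $X_w$ is bounded in $L^2$, it follows that $\bE(X_w-X)\to0$. \qed

\subsection{Proof of Lemma~\ref{lem:blocks}}
Let $\nu_u$ be the number of jumps of size $\delta$ at position $u$, counting the common jump if there is one.
Reveal $\nu_u$ for $u$ outside the blocks, and reveal the sum of $\nu_u$ over each block.
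The mean of the row is then known, except at the time points that lie between two positions of the same block.
The data of a block consist of its total count and these observations, minus the known level on its left.
The data of different blocks are independent.
A common jump at $\tau_j$ changes only the law of the data of block $j$.

The density of $1+{\rm Poisson}(\lambda)$ with respect to ${\rm Poisson}(\lambda)$ is $\nu/\lambda$.
Hence
\begin{align*}
\ell_j=\lambda^{-1}\bE[\nu_{\tau_j}\mid\text{data of block }j],
\end{align*}
where all expectations are now under $a=0$.
In particular, the $\ell_j$ are independent.

Let $k\sim{\rm Poisson}(\lambda|\cU|)$ be the total count in block $j$.
Given $k$, we may represent the positions as i.i.d.\ uniform variables $v_1,\ldots,v_k$.
If $k=0$, then $\ell_j=0$.
If $k\ge1$, put $\pi=\bP(v_1=\tau_j\mid\text{data},v_2,\ldots,v_k)$.
By exchangeability, $\ell_j=(k/\lambda)\bE[\pi\mid\text{data}]$.
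Subtracting the known jumps at $v_2,\ldots,v_k$ shows that $\pi$ is the posterior probability for a single jump.
Given $v_1=\tau_j$, it has the law of $P_\cU$.
So, for every measurable $f\ge0$ and every $k\ge1$,
\begin{align*}
\bE[\pi f(\pi)\mid k]=\bE f(P_\cU)/|\cU|.
\end{align*}
By Jensen's inequality, $\bE[\ell_j^2\mid k]\le k^2\bE P_\cU/(\lambda^2|\cU|)$.
The first bound follows from $\bE k^2=\lambda|\cU|(1+\lambda|\cU|)$.

For the second bound, the event $\{k=1\}$ has probability at most $\lambda|\cU|$, and $\ell_j=\pi/\lambda$ on it.
It therefore contributes at most $\varepsilon\,\bE\Psi(\varepsilon P_\cU/\lambda)$.
On $\{k\ge2\}$, we use $z\Psi(z)\le z^2/2$ and $\bE[k^2I\{k\ge2\}]\le2\bE[k(k-1)]=2\lambda^2|\cU|^2$.
This event contributes at most $\varepsilon^2|\cU|\,\bE P_\cU$. \qed

\end{document}
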